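# A short proof of the eigenvalue bounds for regularized KKT systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The analysis of Gondzio's matrix-free interior point method rests on four bounds for the eigenvalues of a regularized KKT matrix of a convex quadratic program. We derive all four, together with the inertia of the matrix, from one comparison. Replacing the diagonal blocks by multiples of the identity encloses the KKT matrix between two matrices which split into blocks of order at most two. The four bounds are read from their spectra. The argument treats the eigenvalues nearest to zero in the same way as the extreme ones, and it needs no elimination of variables. It also bounds every individual eigenvalue. When there are fewer constraints than variables, each of the four bounds is attained for a suitable choice of the diagonal blocks.

**Keywords** Interior point methods · Regularization · KKT systems · Saddle point matrices · Eigenvalue bounds

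## 1 Introduction

An interior point method computes its search directions from symmetric indefinite KKT systems. The barrier terms can drive some eigenvalues of these systems towards zero, which is a serious obstacle for an iterative solver. The matrix-free method of Gondzio [8] therefore regularizes both diagonal blocks before applying a preconditioner. The main theoretical result behind this step is Lemma 3.1 of [8], a paper in which all formal results are called lemmas. It encloses the negative and the positive eigenvalues of the regularized matrix in two explicit intervals. The purpose of this note is to give a simpler proof of that result, with the same constants and no additional assumptions.

Bounds of this kind originate with Rusten and Winther [13] and, for a nonzero (2,2) block, Silvester and Wathen [15]. They are normally proved by *energy estimates* [8, 9, 12]. One writes down the two block equations satisfied by an eigenvector, distinguishes cases according to the sign of the eigenvalue, eliminates one part of the eigenvector and solves a quadratic inequality. A variant leads to a quadratic equation whose coefficients are Rayleigh quotients [1].

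The *R-matrix technique* of Bradley and Greif [3, 4] is simpler. It uses the Cauchy–Schwarz inequality to bound the quadratic form by that of a small matrix. However, as their recent account [5, Sect. 4.3.1] explains, it applies only to the two outer endpoints of the spectrum, and the two inner endpoints are generally harder to bound. The inner endpoints are the ones which regularization is meant to improve.

Our proof leaves the constraint matrix untouched and estimates only the diagonal blocks. This gives an inequality between matrices of the same order. Such an inequality compares the eigenvalues position by position, so the inner endpoints need no separate argument.

Both ingredients are classical. One is Weyl's monotonicity principle [10, Sect. 4.3], whose short proof we include. The other is the spectrum of an augmented matrix with scalar diagonal blocks, versions of which appear in Saunders [14] and in Fischer et al. [7].

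Several related arguments should also be credited. Weyl's inequalities have been used to study perturbations of saddle point systems [2, 6]. For a zero (2,2) block, Veselić and Veselić [16, Sect. 5] obtain monotonicity properties and bounds on the eigenvalues nearest to zero by passing to a quadratic eigenvalue problem. For block operators, estimates of individual eigenvalues in terms of the off-diagonal block have been derived from nonlinear variational principles [11, 17]. We need neither a quadratic eigenvalue problem nor a nonlinear variational principle. Our contribution is the direct proof, which we have not seen in print. We make no claim of priority for the bounds.

Section 2 fixes the notation and recalls the two tools. Section 3 contains the proof and discusses sharpness. Section 4 applies the same comparison to the normal equations, and Section 5 concludes.

## 2 KKT matrices and notation

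Consider the minimization of $c^Tx+\frac12x^TQx$ subject to $Ax=b$ and $x\ge0$. Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ and $1\le m\le n$. The regularized Newton system in [8, eq. (19)] has the matrix

$$
K=\begin{bmatrix}-H&A^T\\ A&R_d\end{bmatrix},\qquad H=Q+\Theta^{-1}+R_p. \tag{1}
$$

The barrier scaling $\Theta$ and the primal and dual regularizations $R_p$ and $R_d$ are positive definite diagonal matrices, and $A$ is assumed in [8] to have full row rank.

We need less than this. For symmetric matrices, write $M\preceq N$ if $N-M$ is positive semidefinite.

**Assumption A1** *The matrix $H$ is symmetric with eigenvalues $0<\pi_1\le\dots\le\pi_n$. The matrix $R_d$ is symmetric with $\delta^2I\preceq R_d\preceq\Delta^2I$, where $0\le\delta\le\Delta$.*

**Assumption A2** *The singular values of $A$ are $0\le\sigma_1\le\dots\le\sigma_m$, and at least one of $\sigma_1$ and $\delta$ is positive.*

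These assumptions cover the regularized and the unregularized matrix, so we omit the tildes which distinguish the two in [8]. We label the $n+m$ eigenvalues of $K$ as

$$
\lambda_{-n}\le\dots\le\lambda_{-1}\le\lambda_1\le\dots\le\lambda_m. \tag{2}
$$

For now the labels indicate only the positions. The signs will follow from the proof.

Our first tool is the singular value decomposition. There are orthonormal bases $u_1,\dots,u_m$ of $\mathbb R^m$ and $v_1,\dots,v_n$ of $\mathbb R^n$ such that

$$
Av_i=\sigma_iu_i,\quad A^Tu_i=\sigma_iv_i\quad(i\le m),\qquad Av_j=0\quad(j>m). \tag{3}
$$

The second is Weyl's monotonicity principle, which we give with its standard proof. Let $e_k(M)$ denote the $k$th smallest eigenvalue of $M$.

**Lemma 2.1** *If $M$ and $N$ are symmetric of order $p$ and $M\preceq N$, then $e_k(M)\le e_k(N)$ for $k=1,\dots,p$.*

*Proof* Take orthonormal eigenvectors of $M$ for the positions $k,\dots,p$ and of $N$ for the positions $1,\dots,k$. The dimensions of the two spans add up to $p+1$, so the spans share a unit vector $z$. Then $e_k(M)\le z^TMz\le z^TNz\le e_k(N)$. □

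## 3 Spectrum of the regularized KKT matrix

Inequalities (4)–(7) below are inequalities (24)–(27) of [8, Lemma 3.1].

**Theorem 3.1** *Under A1 and A2 we have $\lambda_{-1}<0<\lambda_1$ and*

$$
-\tfrac12\Big(\pi_n-\delta^2+\sqrt{(\pi_n+\delta^2)^2+4\sigma_m^2}\Big)\le\lambda_{-n}, \tag{4}
$$

$$
\lambda_{-1}\le-\pi_1, \tag{5}
$$

$$
\tfrac12\Big(\sqrt{(\pi_n+\delta^2)^2+4\sigma_1^2}-\pi_n+\delta^2\Big)\le\lambda_1, \tag{6}
$$

$$
\lambda_m\le\tfrac12\Big(\sqrt{(\pi_1+\Delta^2)^2+4\sigma_m^2}-\pi_1+\Delta^2\Big). \tag{7}
$$

*Proof* We have

$$
\begin{bmatrix}-\pi_nI&A^T\\ A&\delta^2I\end{bmatrix}
\;\preceq\;K\;\preceq\;
\begin{bmatrix}-\pi_1I&A^T\\ A&\Delta^2I\end{bmatrix}, \tag{8}
$$

because both differences are block diagonal, with positive semidefinite blocks by A1.

Let $-\alpha I$ and $\beta I$ be the diagonal blocks of either outer matrix. By (3), this matrix acts as $-\alpha$ on the vectors $(v_j,0)$ with $j>m$. On the plane spanned by $(v_i,0)$ and $(0,u_i)$, $i\le m$, it acts as

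$$
\begin{bmatrix}-\alpha&\sigma_i\\ \sigma_i&\beta\end{bmatrix},
\quad\text{with eigenvalues}\quad
r_i^\pm(\alpha,\beta)=\tfrac12\Big(\beta-\alpha\pm\sqrt{(\alpha+\beta)^2+4\sigma_i^2}\Big). \tag{9}
$$

The square root is at least $\alpha+\beta$ and increases with $\sigma_i$. Hence $r_i^-\le-\alpha<\beta\le r_i^+$, and the whole spectrum, in nondecreasing order, is

$$
\underbrace{r_m^-,\ \dots,\ r_1^-,\ \overbrace{-\alpha,\ \dots,\ -\alpha}^{n-m}}_{n\text{ values, each }\le-\alpha},\ \ r_1^+,\ \dots,\ r_m^+. \tag{10}
$$

Now apply Lemma 2.1 to (8). The left inequality, at positions $1$ and $n+1$, gives (4) and (6). The right inequality, at positions $n$ and $n+m$, gives (5) and (7). The bound in (5) is negative by A1, and the bound in (6) is positive by A2. □

For comparison, the proof in [8] gives a separate argument for each of the four bounds. It uses two eliminations involving inverses of shifted blocks, solves three quadratic inequalities, and takes the numbers of negative and positive eigenvalues as known. All of this is replaced here by (8) and the spectrum of one $2\times2$ matrix.

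Setting $R_p=0$, $R_d=0$ and $\delta=\Delta=0$, with $A$ of full row rank, gives the Rusten–Winther bounds quoted in [8, Lemma 2.2]. If instead $R_p\succeq\gamma^2I$ and $\gamma,\delta>0$, then (5) and (6) show that $K$ has no eigenvalue in $(-\gamma^2,\delta^2)$, whatever the scaling $\Theta$.

We have used only four positions in (10). The others bound the rest of the spectrum. To state these bounds, put $\sigma_i=0$ for $i\le0$, so that (9) gives $r_i^-(\alpha,\beta)=-\alpha$ for such $i$.

**Corollary 3.2** *Under A1 and A2,*

$$
r_i^+(\pi_n,\delta^2)\le\lambda_i\le r_i^+(\pi_1,\Delta^2),\qquad i=1,\dots,m, \tag{11}
$$

$$
r_{j-n+m}^-(\pi_n,\delta^2)\le\lambda_{-j}\le r_{j-n+m}^-(\pi_1,\Delta^2),\qquad j=1,\dots,n. \tag{12}
$$

*Proof* Apply Lemma 2.1 to (8) at positions $n+i$ and $n+1-j$, and use (10). □

If $A$ is square and nonsingular, then (12) gives $\lambda_{-1}\le r_1^-(\pi_1,\Delta^2)<-\pi_1$, which is stronger than (5). If $m<n$, none of (4)–(7) can be improved without further information on the diagonal blocks, even when $A$ is known completely.

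**Lemma 3.3** *Let $m<n$. Fix $A$ and numbers $0<\pi_1\le\pi_n$ and $0\le\delta\le\Delta$ such that A2 holds. Each of (4)–(7) is an equality for some $R_d\in\{\delta^2I,\Delta^2I\}$ and some symmetric $H$ whose extreme eigenvalues are $\pi_1$ and $\pi_n$.*

*Proof* Take $R_d=\delta^2I$, and define $Hv_j=\pi_nv_j$ for $j\le m$ and $Hv_j=\pi_1v_j$ for $j>m$. Then $K$ itself splits as in (9). Its eigenvalues are $r_i^\pm(\pi_n,\delta^2)$, $i=1,\dots,m$, together with $n-m\ge1$ copies of $-\pi_1$. Hence (4), (5) and (6) are equalities. Exchanging $\pi_1$ and $\pi_n$ in the definition of $H$ and taking $R_d=\Delta^2I$ gives equality in (7). □

## 4 The normal equation matrix

Eliminating the primal direction from the Newton system produces the matrix

$$
G=AH^{-1}A^T+R_d,
$$

whose eigenvalues we denote by $\eta_1\le\dots\le\eta_m$. The same replacement of $H$ and $R_d$ by multiples of the identity applies to it.

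**Lemma 4.1** *Under A1 and A2,*

$$
\frac{\sigma_i^2}{\pi_n}+\delta^2\le\eta_i\le\frac{\sigma_i^2}{\pi_1}+\Delta^2,\qquad i=1,\dots,m. \tag{13}
$$

*Proof* Since $\pi_n^{-1}I\preceq H^{-1}\preceq\pi_1^{-1}I$, we have

$$
\pi_n^{-1}AA^T+\delta^2I\preceq G\preceq\pi_1^{-1}AA^T+\Delta^2I.
$$

The eigenvalues of $AA^T$ are $\sigma_1^2,\dots,\sigma_m^2$, so Lemma 2.1 gives (13). □

In the setting of (1), let $\tau_1$ and $\tau_n$ be the smallest and largest eigenvalues of $Q$. Let $\theta_j$, $R_{pj}$ and $R_{di}$ be the diagonal entries of $\Theta$, $R_p$ and $R_d$. Then

$$
\pi_1\ge\tau_1+\min_j(\theta_j^{-1}+R_{pj}),\qquad
\pi_n\le\tau_n+\max_j(\theta_j^{-1}+R_{pj}).
$$

Substituting these estimates in (13), with $\delta^2=\min_iR_{di}$ and $\Delta^2=\max_iR_{di}$, gives Lemma 4.2 of [8]. Its Lemma 4.1 is the case of zero regularization.

Finally, if $R_p\succeq\gamma^2I$ and $\gamma,\delta>0$, then $\pi_1\ge\gamma^2$ and (13) yields

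$$
\kappa(G)=\frac{\eta_m}{\eta_1}\le\frac{\sigma_m^2+\gamma^2\Delta^2}{\gamma^2\delta^2}.
$$

This is the estimate [8, eq. (42)]. It holds for every positive semidefinite $Q$ and does not involve the barrier scaling.

## 5 Conclusions

We have proved the eigenvalue bounds of [8, Lemma 3.1] in full from the single comparison (8), using only the singular value decomposition and the monotonicity of eigenvalues. The proof explains the form of the bounds: they come from the spectra of KKT matrices with the same constraint matrix and scalar diagonal blocks. Under A1 and A2, which allow a nondiagonal dual regularization and, when $\delta>0$, a rank-deficient constraint matrix, it also gives the inertia and an interval for every eigenvalue. The corresponding estimates for the normal equations follow in the same way.
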